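\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{rmrk}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rk}{rk}
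\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title[The Lefschetz principle and almost multilinear matroids]{On the failure of the Lefschetz principle for almost multilinear matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matroid that is representable in infinitely many characteristics is representable in characteristic zero. We show that for representations by subspace arrangements this principle fails even approximately: there is a matroid of rank three that is multilinear over every field of positive characteristic and is not almost multilinear over any field of characteristic zero. Consequently, some linear rank inequality holds in characteristic zero and fails by a fixed margin in all positive characteristics. We also obtain index coding problems with $n$ messages for which vector linear codes over every finite field are shorter, by a factor $n^{\theta}$ for some fixed $\theta>0$, than all vector linear codes over $\R$ or $\C$. The matroid encodes matrix equations that describe an algebraic surface of positive signature. The Frobenius map solves these equations approximately in positive characteristic, and Bogomolov's inequality excludes approximate solutions over $\C$.
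\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}
Representability of a matroid by vectors depends on the field, but only mildly. By theorems of Rado and V\'amos, a matroid is representable in characteristic zero if and only if it is representable in infinitely many characteristics \cite[Section 6.8]{Oxl11}. This is an instance of the Lefschetz principle, which lets one pass between complex geometry and fields of large characteristic.

In coding theory the elements of a matroid are represented by subspaces of an arbitrary dimension $c$, and errors that are small compared with $c$ do not affect rates. This leads to \emph{multilinear} and \emph{almost multilinear} matroids (Definition~\ref{def:multilinear}). K\"uhne and Yashfe proved that almost multilinear representability is undecidable \cite{KY}. The field is part of the input of their problem, and their reduction works over $\C$. Codes are usually built over finite fields, so one would like to know whether the complex theory describes these when the characteristic is large.

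\subsubsection{Almost multilinear matroids}

\begin{prob}\label{prob:lefschetz}
Let $M$ be a matroid that is multilinear over fields of infinitely many different characteristics. Is $M$ almost multilinear in characteristic zero?
\end{prob}

The word ``almost'' is needed, because such a matroid can fail to be multilinear in characteristic zero \cite{KPY}. The standard obstruction is the equation $xy-yx=1$. It has matrix solutions in every positive characteristic, and taking traces shows that it has none over $\C$. This obstruction has no effect on rates, since complex matrices of any size satisfy the equation up to an error of rank one. Our main result gives an obstruction that survives in the limit.

\begin{theorem}\label{thm:main}
There is a simple matroid of rank three that is multilinear over every field of positive characteristic and is not almost multilinear over any field of characteristic zero.
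\end{theorem}

It follows from the proof that complete knowledge of the positive characteristics does not help to decide the problem of K\"uhne and Yashfe.

\begin{coro}\label{cor:promise}
Almost multilinear representability over $\C$ is undecidable even for matroids of rank three that are promised to be multilinear over every field of positive characteristic.
\end{coro}

\subsubsection{Linear rank inequalities}
A \emph{linear rank inequality} over a field is an inequality $\sum_{A\subseteq E}\kappa_A\dim\bigl(\sum_{e\in A}W_e\bigr)\ge0$ that holds for all families $\{W_e\}_{e\in E}$ of finite dimensional subspaces over that field. Such inequalities are the main source of bounds for linear codes.

\begin{coro}\label{cor:inequality}
There are a matroid $(E,r)$ and integers $\{\kappa_A\}_{A\subseteq E}$ such that
\begin{enumerate}[(a)]
\item the $\kappa_A$ define a linear rank inequality over every field of characteristic zero, and
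\item the matroid is multilinear over every field of positive characteristic and satisfies $\sum_A\kappa_A\,r(A)\le-1$.
\end{enumerate}
\end{coro}

Thus the inequality fails by the same margin in every positive characteristic. In particular it is not a nonnegative combination of inequalities that each hold in some positive characteristic, and it is not a limit of such combinations.

\subsection{Index coding}
In an \emph{index coding problem} \cite{BBJK} a sender holds $n$ messages and broadcasts to $n$ receivers. Each receiver wants its own message and already knows some of the others, as specified by a directed graph $D$. Let $\lambda_\F(D)$ be the infimum, over all vector linear codes over $\F$, of the length of the broadcast divided by the length of one message. A complex code can be reduced modulo all large primes, so
\[
\limsup_{p\to\infty}\lambda_{\F_p}(D)\le\lambda_\C(D).
\]
We show that the two sides can be polynomially far apart.

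\begin{theorem}\label{thm:index}
There is a constant $\theta>0$ with the following property. For infinitely many $n$ there is a directed graph $D$ on $n$ vertices such that
\[
\lambda_{\mathbb K}(D)\ge n^{\theta}\,\lambda_{\F}(D)
\]
for every field $\mathbb K$ of characteristic zero and every field $\F$ of positive characteristic.
\end{theorem}

The graph does not depend on the characteristic of $\F$. Both sides of this comparison are used in practice: linear index codes over $\C$ are the linear schemes for topological interference management in wireless networks \cite{Jaf14}.

We do not estimate the size of the matroid or the exponent $\theta$. The construction gives a very large matroid, and we expect the resulting $\theta$ to be very small.

\subsection{Related work}
Linear rank inequalities that depend on the characteristic were found by Blasiak, Kleinberg and Lubetzky \cite{BKL11} and by Dougherty, Freiling and Zeger \cite{DFZ15}. Polynomial gaps between linear index codes over different fields appear in \cite{LS09,BKL11}. These examples are built for particular primes, and they use the fact that some fixed integer vanishes in one field and not in another. The difference in Theorems~\ref{thm:main} and~\ref{thm:index} is that one example, with one margin, serves all primes. The passage from matroids to index coding is due to El Rouayheb, Sprintson and Georghiades \cite{ESG10}, and amplification by lexicographic products is due to \cite{BKL11}.

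Recent work shows that almost entropic representability is undecidable \cite{Yas25}, that linear rank cones are not polyhedral \cite{Cones}, and that validity of linear rank inequalities is undecidable over each fixed field \cite{Bag}. Groups that cannot be approximated by complex matrices in the rank metric are constructed in \cite{NLS}. We do not use these results.

Both geometric ideas in our proof come from the theory of Ulrich sheaves. Ma \cite{Ma23} and Iyengar, Ma and Walker \cite{IMW23} used Frobenius direct images to construct lim Ulrich sequences in positive characteristic, and Proposition~\ref{prop:charp} is an elementary version of their construction. Bogomolov's inequality is known to restrict Ulrich bundles on surfaces of positive signature, see \cite{Bea18}. Anghel used Hirzebruch--Kummer surfaces for the existence problem for Ulrich bundles, and the same surfaces are used in \cite{LimCM} to exclude weakly lim Cohen--Macaulay sequences; we refer to that paper for an account of Anghel's work. Proposition~\ref{prop:char0} is in the same spirit. We work over $\PP^1\times\PP^1$, where every smooth finite cover of positive signature gives an obstruction, and we prove that the obstruction tolerates errors of small rank in all of the equations.

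\subsection{Methods and structure of the article}
Let $X$ be a smooth surface with a finite map to $\PP^1\times\PP^1$. An action of $\cO_X$ on the bundle $\cO(-1,-1)^{d}$ over $\PP^1\times\PP^1$ is described by finitely many $d\times d$ matrices satisfying finitely many polynomial equations. A solution is a semistable sheaf on $X$ with Hilbert polynomial $dn^2$. If $X$ has positive signature, Bogomolov's inequality excludes such a sheaf over $\C$. In characteristic $p$ the Frobenius map rescales the variable of a Hilbert polynomial, so the lower order terms become negligible and the obstruction disappears.

The sections are arranged as follows.
\begin{enumerate}[(a)]
\item Section~\ref{sec:prelim} contains the definitions and the results we use from algebraic geometry.
\item In Section~\ref{sec:equations} we construct a system of integer equations that has exact matrix solutions in every positive characteristic and no approximate ones in characteristic zero.
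\item In Section~\ref{sec:matroid} we encode an arbitrary system in a single matroid of rank three, independently of the field. We use the subspaces of the partial Dowling geometries of \cite{KY}, the von Staudt configuration for addition, and discs that impose relations on a gain graph as in \cite{DFP14}. A generic projection takes the place of the scrambling construction of \cite{KY}.
\item In Section~\ref{sec:main} we prove Theorem~\ref{thm:main} and its corollaries.
\item In Section~\ref{sec:index} we prove Theorem~\ref{thm:index}.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Matroid representations}
We follow \cite{Oxl11} for matroid terminology. For subspaces $\{W_e\}_{e\in E}$ of a vector space and $A\subseteq E$ we write $W_A=\sum_{e\in A}W_e$.

\begin{defn}\label{def:multilinear}
Let $M=(E,r)$ be a matroid and $\F$ a field. An \emph{arrangement for $M$ with error $\varepsilon$} consists of an integer $c\ge1$ and subspaces $\{W_e\}_{e\in E}$ of a finite dimensional $\F$-vector space such that
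\[
\Bigl|r(A)-\frac1c\dim W_A\Bigr|\le\varepsilon\qquad\text{for all }A\subseteq E.
\]
The matroid is \emph{multilinear} over $\F$ if it has an arrangement with error $0$. It is \emph{almost multilinear} over $\F$ if it has an arrangement with error $\varepsilon$ for every $\varepsilon>0$.
\end{defn}

\begin{rmrk}\label{rem:fields}
Extension of scalars preserves dimensions, and restriction of scalars along a finite extension multiplies all of them by the same number. Every finitely generated field of characteristic zero embeds in $\C$. So it suffices to construct arrangements over finite extensions of the prime field, and to exclude them in characteristic zero it suffices to do so over $\C$. The same applies to the matrices and codes considered below.
\end{rmrk}

\subsection{Matrix equations}

\begin{defn}
A \emph{system} is a finite set $\Sigma$ of polynomials with integer coefficients in noncommuting variables. The \emph{defect} of a tuple $\mathbf A$ of $d\times d$ matrices, $d\ge1$, is
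\[
\frac1d\max_{g\in\Sigma}\rk g(\mathbf A).
\]
The system is \emph{solvable} over $\F$ if some tuple over $\F$ has defect $0$. It is \emph{approximately solvable} over $\F$ if there are tuples over $\F$ of arbitrarily small defect.
\end{defn}

If $\Sigma$ is approximately solvable then so is every system contained in the two-sided ideal generated by $\Sigma$, because rank is subadditive and does not increase under multiplication.

\subsection{Sheaves on surfaces}\label{sec:sheaves}
Let $Z$ be a smooth connected complex projective surface with an ample divisor $H$ and canonical divisor $K$. Its \emph{signature} is $\tau(Z)=K^2-8\chi(\cO_Z)$. We write the Hilbert polynomial of a coherent sheaf $\cE$ as
\[
\chi(\cE(nH))=\alpha(\cE)\,n^2+2\beta(\cE)\,n+\gamma(\cE).
\]
The three coefficients are additive in exact sequences, and $\alpha(\cE)=\rk(\cE)H^2/2$. A torsion sheaf has $\alpha=0$ and $\beta\ge0$.

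The \emph{slope} of a nonzero torsion-free sheaf is $\nu=\beta/\alpha$. This is an increasing affine function of the usual slope $c_1\cdot H/\rk$. The sheaf is \emph{semistable} if no nonzero subsheaf has larger slope. We use the following standard facts \cite[Chapter 1]{HL10}. A direct sum of copies of a line bundle is semistable. There is no nonzero map from a semistable sheaf to a semistable sheaf of smaller slope. Every torsion-free sheaf has a \emph{Harder--Narasimhan filtration}, whose successive quotients are semistable with decreasing slopes.

\begin{theorem}[Bogomolov, see {\cite[Theorem 3.4.1]{HL10}}]\label{thm:bogomolov}
A semistable torsion-free sheaf of rank $s$ on a smooth complex projective surface satisfies
$\Delta\coloneqq 2s\,c_2-(s-1)c_1^2\ge0$.
\end{theorem}

This is the only result we use that requires characteristic zero. We need it in the following form.

\begin{lemm}\label{lem:signature}
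Every semistable torsion-free sheaf $\cE$ on $Z$ satisfies
\[
\gamma(\cE)\le\nu(\cE)\beta(\cE)-\frac{\tau(Z)}{4H^2}\,\alpha(\cE).
\]
\end{lemm}
\begin{proof}
Let $s=\rk\cE$ and $\xi=c_1(\cE)/s-K/2$. The Riemann--Roch theorem can be written as
\[
\frac1s\chi(\cE(nH))=\frac{(\xi+nH)^2}{2}-\frac{\Delta}{2s^2}-\frac{\tau(Z)}8 .
\]
Hence $\nu=\xi\cdot H/H^2$, and the Hodge index theorem gives $\xi^2\le\nu^2H^2$. Setting $n=0$ and using $\Delta\ge0$ we obtain $\gamma\le s\nu^2H^2/2-s\tau(Z)/8$. This is the claim, since $\alpha=sH^2/2$ and $\nu\alpha=\beta$.
\end{proof}

\subsection{Kodaira surfaces}

\begin{theorem}[Kodaira \cite{Kod67}, Atiyah \cite{Ati69}]\label{thm:kodaira}
There is a smooth connected complex projective surface of positive signature that is a finite branched cover of a product of two smooth projective curves.
\end{theorem}

\begin{coro}\label{cor:surface}
There is a smooth projective surface $X$ over $\Q$ with a finite surjective morphism $\pi\colon X\to\PP^1\times\PP^1$ such that every connected component of $X_\C$ has positive signature.
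\end{coro}
\begin{proof}
Each of the two curves has a finite map to $\PP^1$, so the surface of Theorem~\ref{thm:kodaira} has a finite surjective map to $\PP^1\times\PP^1$. Spread out the surface and the map to a smooth projective family of finite covers over an irreducible $\overline\Q$-variety. The numbers $K^2$ and $\chi(\cO)$ are constant in this family. A general closed fiber is therefore an example over $\overline\Q$, and it descends to a number field. Let $X$ be this surface, regarded as a scheme over $\Q$. The components of $X_\C$ are its conjugates, and they all have the same values of $K^2$ and $\chi(\cO)$.
\end{proof}

\section{Matrix equations from a surface of positive signature}\label{sec:equations}

The aim of this section is the following theorem.

\begin{theorem}\label{thm:system}
There is a system that is solvable over $\F_p$ for every prime $p$ and is not approximately solvable over $\C$.
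\end{theorem}

\subsection{The equations}
Let $S=\bigoplus_{n\ge0}S_n$, where $S_n$ is the group of integer forms of bidegree $(n,n)$ on $\PP^1\times\PP^1$. In affine notation $S_n$ has the basis $x^iy^j$ with $0\le i,j\le n$. The ring $S$ is generated in degree one and $\Proj S=\PP^1\times\PP^1$. We write $\cO(n)$ for $\cO(n,n)$ and polarize the surface $X$ of Corollary~\ref{cor:surface} by $H=\pi^*\cO(1)$. Then $\pi_*$ is exact and preserves cohomology and Hilbert polynomials.

\begin{construction}\label{con:equations}
The graded ring $\Gamma=\bigoplus_{n\ge0}H^0(X,\cO_X(nH))$ contains $S_\Q$ and is a finitely generated $S_\Q$-module. Choose $k\ge1$ such that $\Gamma_k$ generates the module $\Gamma_{\ge k}$, and let $t_1,\dots,t_m$ be a $\Q$-basis of $\Gamma_k$. Then
\[
t_it_j=\sum_{l=1}^m c_{ijl}\,t_l\qquad\text{with }c_{ijl}\in S_k\otimes\Q.
\]
After multiplying all $t_i$ by a common positive integer we may assume that $c_{ijl}\in S_k$. Thus
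\[
R=S+St_1+\dots+St_m
\]
is a graded subring of $\Gamma$. It is finite over $S$, and $R_\Q$ agrees with $\Gamma$ in all degrees $\ge k$.

Let $T_1,\dots,T_m$ be variables of degree $k$ that commute with $S$ but not with each other. We call the following homogeneous polynomials the \emph{relations} of $R$:
\begin{enumerate}[(R1)]
\item the polynomials $T_iT_j-\sum_l c_{ijl}T_l$ for $1\le i,j\le m$, and
\item the polynomials $b_0+\sum_i b_iT_i$, where $(b_0,\dots,b_m)$ runs over a finite homogeneous generating set of the $S$-linear relations among $1,t_1,\dots,t_m$.
\end{enumerate}
They present $R$ as an associative $S$-algebra. Indeed, the quotient by (R1) is spanned over $S$ by $1,T_1,\dots,T_m$, and (R2) then makes the map onto $R$ injective.

Now introduce a noncommuting variable $a_{i,\mu}$ for each $i$ and each monomial $\mu\in S_k$. Substitute $T_i=\sum_\mu\mu\,a_{i,\mu}$ in each relation and expand the result in the monomial basis of $S$. We denote the system of all resulting coefficients by $\Sigma_0$.
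\end{construction}

Let $V$ be a vector space over $\F$. Assigning endomorphisms of $V$ to the variables $a_{i,\mu}$ is the same as choosing $S_\F$-linear endomorphisms $T_1,\dots,T_m$ of degree $k$ of the free module $S\otimes V$. If $G$ is a relation of degree $n$, the values of the corresponding polynomials of $\Sigma_0$ are the components of the linear map $G(T)\colon V\to S_n\otimes V$.

\subsection{Positive characteristic}

\begin{prop}\label{prop:charp}
The system $\Sigma_0$ is approximately solvable over $\F_p$ for every prime $p$.
\end{prop}
\begin{proof}
Let $\bar S=S/pS$ and $B=R/pR$. The ring $\bar S$ is a domain of dimension three. The localization of $R$ at the prime $pS$ is nonzero, so by Nakayama's lemma $B$ has rank $\rho\ge1$ as an $\bar S$-module. Choose homogeneous elements $e_1,\dots,e_\rho\in B$ that are linearly independent over $\bar S$. The quotient of $B$ by their span is a finitely generated torsion module, so its Hilbert function grows at most linearly. Hence $\dim B_n=\rho n^2+O(n)$.

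Let $q$ be a large power of $p$. In what follows the implied constants do not depend on $q$. Put $V=B_q$, so that $\dim V=\rho q^2+O(q)$. The map $f\mapsto f^q$ is an $\F_p$-algebra endomorphism of $B$. For each fixed $n$ we therefore have a linear map
\[
\varphi_n\colon \bar S_n\otimes V\to B_{(n+1)q},\qquad f\otimes v\mapsto f^qv .
\]
Its source and target both have dimension $\rho(n+1)^2q^2+O(q)$. Its image contains the linearly independent elements
\[
x^{iq+i'}y^{jq+j'}e_l\qquad(0\le i,j\le n,\quad 0\le i',j'<q-\deg e_l,\quad 1\le l\le\rho),
\]
and their number is also $\rho(n+1)^2q^2+O(q)$. So the kernel and the cokernel of $\varphi_n$ have dimension $O(q)$.

The bound on the cokernel of $\varphi_k$ allows us to choose linear maps $T_i\colon V\to\bar S_k\otimes V$ such that $\varphi_k(T_iv)=t_i^qv$ for all $v$ in a subspace of codimension $O(q)$. Extend them to $\bar S$-linear endomorphisms of $\bar S\otimes V$. For $f\in\bar S_n$ and $v\in V$ we have
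\[
(\varphi_{n+k}T_i-t_i^q\varphi_n)(f\otimes v)=f^q\bigl(\varphi_k(T_iv)-t_i^qv\bigr),
\]
so $\varphi_{n+k}T_i-t_i^q\varphi_n$ has rank $O(q)$. Moreover $\varphi_{n+j}\circ f=f^q\varphi_n$ for all $f\in\bar S_j$.

Let $G$ be a relation of degree $n$. By the last two statements, the map $\varphi_n\circ G(T)$ on $V$ differs by a map of rank $O(q)$ from multiplication by $G(t_1,\dots,t_m)^q=0$. Since $\ker\varphi_n$ has dimension $O(q)$, the map $G(T)\colon V\to\bar S_n\otimes V$ has rank $O(q)$. The defect is therefore $O(1/q)$.
\end{proof}

\subsection{Characteristic zero}

\begin{prop}\label{prop:char0}
The system $\Sigma_0$ is not approximately solvable over $\C$.
\end{prop}
\begin{proof}
Fix numbers $\eta>0$ and $\nu_0\ge1$ such that every component $Z$ of $X_\C$ satisfies
\[
\frac{\tau(Z)}{4H_Z^2}\ge\eta\qquad\text{and}\qquad\nu(\omega_Z)\le\nu_0,
\]
where $H_Z$ is the restriction of $H$. Let $V=\C^d$ and assign arbitrary endomorphisms of $V$ to the variables. Let $W\subseteq V$ be the sum of the images of the values of all polynomials in $\Sigma_0$, and put $u=(m+1)\dim W$. We will prove that
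\begin{equation}\label{eq:goal}
\eta\, d\le\bigl(k^2+\nu_0k+\eta(k+1)\bigr)\,u .
\end{equation}
This bounds the defect from below by a positive constant.

\smallskip\noindent\textbf{Step 1: A sheaf on $X_\C$.}
Each relation $G(T)$ maps $S\otimes V$ into $S\otimes W$. By (R1) the graded submodule
\[
N=S\otimes W+\sum_{i=1}^mT_i(S\otimes W)
\]
is therefore invariant under all $T_i$. All relations vanish on $(S\otimes V)/N$, so this quotient is a graded $R_\C$-module.

Pass to the associated sheaves on $\PP^1\times\PP^1$ and twist by $\cO(-1)$. The module $S\otimes V$ gives $\cV=\cO(-1)^d$, and $N$ gives a subsheaf $\cK_0\subseteq\cV$ with a surjection
\begin{equation}\label{eq:cover}
\bigl(W\otimes\cO(-1)\bigr)\oplus\bigl(W\otimes\cO(-1-k)\bigr)^{m}\longrightarrow\cK_0 .
\end{equation}
The sheaf of algebras associated to $R_\C$ is $\pi_*\cO_{X_\C}$. Since $\pi$ is affine, $\cV/\cK_0=\pi_*\cE_0$ for a coherent sheaf $\cE_0$ on $X_\C$.

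The sheaf $\cV$ has Hilbert polynomial $dn^2$ and is semistable of slope $0$. So all of its quotients have $\beta\ge0$. By \eqref{eq:cover} the sheaf $\cK_0(k)$ is also a quotient of a direct sum of copies of $\cO(-1)$, whence $\beta(\cK_0)+k\alpha(\cK_0)=\beta(\cK_0(k))\ge0$. On $\PP^1\times\PP^1$ the coefficient $\alpha$ is the rank, the functor $H^2$ is right exact, $h^2(\cO(-1))=0$ and $h^2(\cO(-1-k))=k^2$. Thus \eqref{eq:cover} gives
\begin{equation}\label{eq:K0}
\alpha(\cK_0)\le u,\qquad\beta(\cK_0)\ge-ku,\qquad h^2(\cK_0)\le k^2u .
\end{equation}

\smallskip\noindent\textbf{Step 2: Removing the large slopes.}
On each component of $X_\C$ take the Harder--Narasimhan filtration of $\cE_0$ modulo torsion. Let $\cE'\subseteq\cE_0$ be the preimage of the part whose factors have slope greater than $\nu_0$, and put $\cE=\cE_0/\cE'$.

The sheaf $\cE'$ is an iterated extension of a torsion sheaf and semistable sheaves of slope greater than $\nu_0$. Therefore $\beta(\cE')\ge\alpha(\cE')$ and $\Hom(\cE',\omega_{X_\C})=0$. By Serre duality $h^2(\cE')=0$.

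The Harder--Narasimhan factors of $\cE$ have slopes in $[0,\nu_0]$. Indeed, on each component the factor of smallest slope is a quotient of $\cE_0$, so its direct image is a quotient of $\cV$. In particular $\beta(\cE)\ge0$. Since $\beta(\cK_0)+\beta(\cE')+\beta(\cE)=\beta(\cV)=0$, the bounds \eqref{eq:K0} show that both $\beta(\cE)$ and $\alpha(\cE')$ are at most $ku$. Hence $\alpha(\cE)\ge d-(k+1)u$. Summing Lemma~\ref{lem:signature} over the factors of $\cE$ we obtain
\begin{equation}\label{eq:upper}
\gamma(\cE)\le\nu_0\beta(\cE)-\eta\,\alpha(\cE)\le\nu_0ku-\eta\bigl(d-(k+1)u\bigr).
\end{equation}

\smallskip\noindent\textbf{Step 3: A lower bound for $\gamma(\cE)$.}
Let $\cK$ be the kernel of $\cV\to\pi_*\cE$. Then $h^0(\cK)\le h^0(\cV)=0$. As $\cK/\cK_0=\pi_*\cE'$, we also have $h^2(\cK)\le h^2(\cK_0)+h^2(\cE')\le k^2u$. Since $\chi(\cV)=0$, it follows that
\[
\gamma(\cE)=-\chi(\cK)\ge-h^0(\cK)-h^2(\cK)\ge-k^2u .
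\]
Together with \eqref{eq:upper} this proves \eqref{eq:goal}.
\end{proof}

\subsection{Exact solutions}
The gap in Proposition~\ref{prop:char0} leaves room to absorb the errors in positive characteristic.

\begin{proof}[Proof of Theorem~\ref{thm:system}]
Let $\varepsilon_0>0$ be a lower bound for the defect of complex tuples for $\Sigma_0$, and choose an integer $h>1/\varepsilon_0$. Add new variables $e,u_1,\dots,u_h,v_1,\dots,v_h$ and let $\Sigma$ consist of the polynomials
\[
g\cdot(1-e)\quad(g\in\Sigma_0),\qquad v_iu_i-e\quad(1\le i\le h),\qquad v_iu_j\quad(i\ne j).
\]

By Proposition~\ref{prop:charp} there is a tuple over $\F_p$, of some size $d$, for which the common kernel of all $g\in\Sigma_0$ has codimension at most $d/h$. Take the direct sum of $h$ copies of it. We can decompose the underlying space as $V_1\oplus\dots\oplus V_h$, with all summands of dimension $d$, so that $V_2,\dots,V_h$ lie in the common kernel. Let $E_{ij}$ be block matrix units for this decomposition. Then $e=E_{11}$, $u_i=E_{i1}$ and $v_i=E_{1i}$ complete the tuple to a solution of $\Sigma$.

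Now consider a complex tuple of size $d$ with defect $\delta$ for $\Sigma$. The block matrix $(v_iu_j)_{i,j}$ has rank at most $d$, and it differs from $I_h\otimes e$ by a matrix of rank at most $h^2\delta d$. So $\rk e\le(1/h+h\delta)d$. Each $g\in\Sigma_0$ has rank at most $\rk e+\delta d$. Hence $\varepsilon_0\le1/h+(h+1)\delta$, which bounds $\delta$ away from zero.
\end{proof}

\section{From equations to matroids of rank three}\label{sec:matroid}

A matroid prescribes the rank of every subset, including subsets that have nothing to do with the equations. Our solutions for different primes are unrelated to each other, so we need an encoding in which these other ranks do not depend on the solution.

\begin{theorem}\label{thm:encoding}
From a system $\Sigma$ one can compute a simple matroid $M_\Sigma$ of rank three such that for every field $\F$:
\begin{enumerate}[(a)]
\item If $\Sigma$ is solvable over $\F$ then $M_\Sigma$ is multilinear over $\F$.
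\item The system $\Sigma$ is approximately solvable over $\F$ if and only if $M_\Sigma$ is almost multilinear over $\F$.
\end{enumerate}
\end{theorem}

The theorem follows from Propositions~\ref{prop:complete} and~\ref{prop:sound} below.

\subsection{The construction}

\begin{construction}\label{con:normal}
Let $a_1,\dots,a_n$ be the variables of $\Sigma$. Substitute $a_i=x_i-x_0$ with new variables $x_0,\dots,x_n$. Each $g\in\Sigma$ then takes the form
\[
g=(m_1+\dots+m_k)-(m'_1+\dots+m'_l),
\]
where the $m_i$ and $m'_i$ are words in $x_0,\dots,x_n$. Repetitions and the empty word are allowed. For each $g$ introduce new variables $s_0=s'_0$, $s_1,\dots,s_k$ and $s'_1,\dots,s'_l$. Write down the \emph{sum equations}
\[
s_{i-1}+m_i=s_i\quad(1\le i\le k),\qquad s'_{i-1}+m'_i=s'_i\quad(1\le i\le l),
\]
and the \emph{final equation} $s_k=s'_l$.
\end{construction}

Suppose that each oriented edge $e$ of a graph carries an invertible matrix $g_e$, called its \emph{gain}. The reversed edge is given the gain $g_e^{-1}$. The \emph{holonomy} of a walk is the product of the gains along it. We write both walks and products from right to left.

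\begin{construction}\label{con:graph}
We build a graph, starting from a single vertex $o$.
\begin{enumerate}[(G1)]
\item For each variable of Construction~\ref{con:normal} attach an oriented cycle of length four at $o$, using three new vertices. Every word in the variables and their inverses now defines a closed walk at $o$.
\item For each sum equation $w+w'=w''$ add two new vertices $u,v$ and four edges
\[
e_1\colon o\to u,\qquad e_2\colon u\to v,\qquad e_3\colon o\to v,\qquad e_4\colon o\to v .
\]
Mark the closed walks $w^{-1}w'\,e_3^{-1}e_2e_1$ and $(w'')^{-1}w'\,e_3^{-1}e_4$. For each final equation $s_k=s'_l$ mark the closed walk $s_k^{-1}s'_l$.
\item Attach a triangulated disc along each marked walk as follows. Suppose the walk visits $v_0,v_1,\dots,v_h=v_0$ along the edges $f_1,\dots,f_h$; note that $h\ge2$. Add a cycle on new vertices $p_1,p'_1,\dots,p_h,p'_h$, in this order, and one more new vertex $p_*$ joined to all of them. Join $p_i$ to $v_{i-1}$ and $v_i$, and join $p'_i$ to $v_i$. The \emph{faces} of the disc are the triangle formed by $p_i$ and the edge $f_i$, the triangles $p_ip'_iv_i$ and $p'_ip_{i+1}v_i$, for each $i$ modulo $h$, and the $2h$ triangles containing $p_*$.
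\end{enumerate}
\end{construction}

The graph has no loops, and its only parallel edges are the pairs $e_3,e_4$. We regard a triangle as a set of three edges.

\begin{lemm}\label{lem:triangles}
Every triangle of the graph is of one of the following kinds:
\begin{enumerate}[(i)]
\item a face,
\item the set $\{e_1,e_2,e_3\}$ or $\{e_1,e_2,e_4\}$ for some sum equation, or
\item a face in which an edge $e_3$ or $e_4$ has been replaced by the edge parallel to it.
\end{enumerate}
\end{lemm}
\begin{proof}
The triangles present before step (G3) are those in (ii). Any other triangle contains new vertices of exactly one disc. If it contains $p_*$ it is a face. The new cycle of the disc has length at least four and no chords, so otherwise the triangle contains one or two of its vertices. If it contains two, one of them is some $p'_i$, the third vertex is $v_i$, and the triangle is a face. If it contains one, this vertex is some $p_i$ and the opposite edge joins $v_{i-1}$ and $v_i$. That edge is $f_i$ or is parallel to it.
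\end{proof}

\begin{defn}\label{def:matroid}
The ground set of $M_\Sigma$ consists of the vertices and edges of the graph, together with one element $z$ for each sum equation. Its lines with at least three elements are:
\begin{enumerate}[(L1)]
\item two adjacent vertices together with all edges between them,
\item the three edges of a face, and
\item the sets $\{z,v,e_1\}$, $\{z,u,e_3\}$ and $\{z,e_2,e_4\}$ for each sum equation.
\end{enumerate}
\end{defn}

A face contains at most one edge from steps (G1) and (G2), and it is determined by any two of its edges. It follows that any two of the listed sets share at most one element. They therefore define a simple matroid of rank three \cite[Proposition 1.5.6]{Oxl11}. Any three vertices form a basis.

\subsection{From matrices to arrangements}

\begin{prop}\label{prop:complete}
If some tuple over $\F$ has defect $\delta$ for $\Sigma$, then $M_\Sigma$ has an arrangement over $\F$ with error $\delta$.
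\end{prop}
\begin{proof}
Let $\mathbf A=(A_1,\dots,A_n)$ be the tuple, acting on $V=\F^d$. If $\F$ is finite we may replace it by a sufficiently large finite extension, by Remark~\ref{rem:fields}.

Choose a scalar $x_0\ne0$ such that all $x_i=A_i+x_0$ are invertible. For each $g\in\Sigma$ let $s_0$ be a scalar and define the $s_i$ and $s'_i$ by the sum equations. Then $s_k-s'_l=g(\mathbf A)$. Excluding finitely many values of $s_0$ we can arrange that
\begin{equation}\label{eq:invertible}
w,\quad w',\quad w''\quad\text{and}\quad w-w'\quad\text{are invertible}
\end{equation}
for every sum equation $w+w'=w''$, and that all variables are invertible.

On the cycle of a variable, give one edge the value of that variable as its gain and give the other edges the gain $1$. Give $e_1,e_2,e_3,e_4$ the gains $w,1,w',w''$. The two marked walks of each sum equation then have holonomy $1$, and that of a final equation has holonomy $s_k^{-1}s'_l$. In each disc, first choose the gains so that the faces not containing $p_*$ have holonomy $1$. Then choose the gains of the edges at $p_*$ one after another, so that all remaining faces but one have holonomy $1$. Up to inversion, the holonomy of the last face is conjugate to that of the marked walk.

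Take the direct sum of one copy of $V$ for each vertex. Assign to a vertex its own copy of $V$. Assign to an edge $e$ the subspace $\{(\xi,-g_e\xi):\xi\in V\}$ in the coordinates of its tail and head. Assign to $z$ the subspace $\{(\xi,-w\xi,-w'\xi):\xi\in V\}$ in the coordinates $o,u,v$. The \emph{support} of an element is the set of one, two or three vertices used here. Each subspace projects isomorphically to every coordinate in its support. So if some vertex lies in the support of only one element of a set, then the subspace of this element meets the sum of the others trivially.

This shows that two elements with different supports span a space of dimension $2d$. The same holds for $e_3$ and $e_4$, because $w''-w'=w$ is invertible. It follows that a triple spans a space of dimension $3d$ unless every vertex in the union of its supports is covered at least twice. There are three ways in which this can happen.

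\smallskip\noindent\textbf{Case 1.} The supports involve only two vertices. Then the triple lies on a line (L1) and spans a space of dimension $2d$.

\smallskip\noindent\textbf{Case 2.} The triple is a triangle. If its holonomy is $P$ then it spans a space of dimension $2d+\rk(P-1)$. For a face this number is at most $(2+\delta)d$. For the triangles of kinds (ii) and (iii) in Lemma~\ref{lem:triangles} it equals $3d$, since $w-w'$, $w''-w$ and $w''-w'$ are invertible by \eqref{eq:invertible}.

\smallskip\noindent\textbf{Case 3.} The triple contains an element $z$. It cannot contain two such elements, since the third would then have to cover four vertices. So the other two elements are vertices or edges. They cover $o,u,v$, and thus they cannot both cover a further vertex. Hence they belong to $\{o,u,v,e_1,e_2,e_3,e_4\}$. The map
\[
V^3\to V^2,\qquad(\xi_o,\xi_u,\xi_v)\mapsto(\xi_u+w\xi_o,\ \xi_v+w'\xi_o)
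\]
has the subspace of $z$ as its kernel. It maps the subspaces of $v$ and $e_1$ onto $0\oplus V$, those of $u$ and $e_3$ onto $V\oplus0$, those of $e_2$ and $e_4$ onto $\{(\xi,-\xi)\}$, and that of $o$ onto $\{(w\xi,w'\xi)\}$. These four images are pairwise complementary by \eqref{eq:invertible}. So the triples (L3) span spaces of dimension $2d$, and the other triples span spaces of dimension $3d$.

\smallskip
In summary, every independent set $I$ of $M_\Sigma$ spans a space of dimension $|I|d$, and every line spans a space of dimension at most $(2+\delta)d$. As the field is large enough, there is a linear map to $\F^{3d}$ that is injective on the span of each triple. The images of our subspaces under this map form an arrangement with $c=d$ and error $\delta$.
\end{proof}

\subsection{From arrangements to matrices}

\begin{prop}\label{prop:sound}
If $M_\Sigma$ is almost multilinear over $\F$ then $\Sigma$ is approximately solvable over $\F$.
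\end{prop}
\begin{proof}
Consider a sequence of arrangements whose errors tend to zero. We write $o(c)$ for quantities whose ratio to $c$ tends to zero along the sequence, and $A\approx B$ if $\rk(A-B)=o(c)$. Adding or removing $o(c)$ basis vectors, we may assume that each subspace $W_e$ has dimension exactly $c$. Choose an injective linear map $\iota_e$ from $\F^c$ with image $W_e$. We use two observations about $c\times c$ matrices $A,B,C$.
\begin{enumerate}[(1)]
\item If $\{e,f,f'\}$ is a basis and $\iota_eA+\iota_fB+\iota_{f'}C\approx0$, then $A\approx B\approx C\approx0$. Indeed, the map $(\iota_e,\iota_f,\iota_{f'})$ has a kernel of dimension $o(c)$.
\item If $e,f,f'$ are distinct and collinear, then $\iota_e\approx\iota_fA+\iota_{f'}B$ with invertible $A$ and $B$. Some matrices $A,B$ exist because $W_e\cap(W_f+W_{f'})$ has codimension $o(c)$ in $W_e$. Their kernels have dimension $o(c)$ because $W_e\cap W_{f'}$ and $W_e\cap W_f$ do. So they can be made invertible by changes of rank $o(c)$.
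\end{enumerate}

Let $e\colon u\to v$ be any edge. By (2), after changing the parametrization of $W_e$ we have $\iota_e\approx\iota_u-\iota_vg_e$ with an invertible matrix $g_e$. We use these matrices as gains. Reversing the orientation of $e$ replaces $g_e$ by its inverse.

Orient the edges of a face as $e\colon u\to v$, $f\colon v\to v'$ and $f'\colon u\to v'$. By (2),
\[
\iota_u-\iota_{v'}g_{f'}\approx(\iota_u-\iota_vg_e)A+(\iota_v-\iota_{v'}g_f)B .
\]
Now (1) gives $A\approx1$, $B\approx g_e$ and $g_{f'}\approx g_fg_e$. So every face has holonomy $\approx1$. The holonomy of a marked walk is a product of conjugates of the holonomies of the faces of its disc, so it is also $\approx1$.

Next consider a sum equation $w+w'=w''$, and write $g_i$ for the gain of $e_i$. By the line $\{z,v,e_1\}$ we may parametrize $W_z$ so that $\iota_z\approx\iota_o-\iota_ug_1+\iota_vC$ for some $C$. The line $\{z,u,e_3\}$ and (1) then give $C\approx-g_3$. From the line $\{z,e_2,e_4\}$ we obtain
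\[
\iota_o-\iota_vg_4\approx(\iota_o-\iota_ug_1-\iota_vg_3)A+(\iota_u-\iota_vg_2)B .
\]
Hence $A\approx1$, $B\approx g_1$ and $g_4\approx g_2g_1+g_3$.

Assign to each variable of Construction~\ref{con:normal} the holonomy of its cycle. The two marked walks of the sum equation give
\[
(w')^{-1}w''\approx g_3^{-1}g_4\approx g_3^{-1}g_2g_1+1\approx(w')^{-1}w+1,
\]
so $w''\approx w+w'$. The marked walk of a final equation gives $s_k\approx s'_l$. Thus the matrices $A_i=x_i-x_0$ satisfy $g(\mathbf A)\approx s_k-s'_l\approx0$ for all $g\in\Sigma$.
\end{proof}

\section{The Lefschetz principle fails}\label{sec:main}

We now combine the two preceding sections. Throughout, $\Sigma$ is the system of Theorem~\ref{thm:system}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:encoding} the matroid $M_\Sigma$ is multilinear over $\F_p$ for every prime $p$ and is not almost multilinear over $\C$. Remark~\ref{rem:fields} extends these statements to all fields of the respective characteristics.
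\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inequality}]
Let $(E,r)=M_\Sigma$. Let $\mathcal L\subseteq\R^{2^E}$ be the closure of the set of functions $A\mapsto\frac1c\dim W_A$, where $c\ge1$ and the $W_e$ are complex subspaces. Taking direct sums shows that $\mathcal L$ is a convex cone, and $r\notin\mathcal L$ by Theorem~\ref{thm:main}. So some linear functional is nonnegative on $\mathcal L$ and negative at $r$. All functions in $\mathcal L$ are nonnegative, so both properties persist when we slightly increase the coefficients to rational numbers. Clearing denominators gives the $\kappa_A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:promise}]
We use the following fact from \cite[Sections 2.7 and 2.8]{KY}. There is a finitely presented group $G$ with undecidable word problem such that for each word $w\ne1$ in $G$ and each $\varepsilon>0$ one can assign invertible complex matrices of some size $d$ to the generators, so that each relator differs from $1$ by a matrix of rank at most $\varepsilon d$ and $\rk(w-1)\ge(1-\varepsilon)d$.

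For a word $w$ let $\Sigma'_w$ be the following system, in variables not used by $\Sigma$. It has variables for the generators of $G$ and their inverses, and one more variable $y$. Its equations say that the inverses are two-sided inverses, that the relators equal $1$, and that $y(w-1)=1$. If $w\ne1$ in $G$ then $\Sigma'_w$ is approximately solvable over $\C$. If $w=1$ in $G$ then $\Sigma'_w$ generates the unit ideal.

Take a new variable $f$. Let $\Sigma_w$ consist of the polynomials $(1-f)g$ for $g\in\Sigma$, the polynomials $fg'$ for $g'\in\Sigma'_w$, and the commutators of $f$ with all other variables. Setting $f=0$ shows that $\Sigma_w$ is solvable over every $\F_p$, so $M_{\Sigma_w}$ satisfies the promise. If $w\ne1$, setting $f=1$ shows that $\Sigma_w$ is approximately solvable over $\C$. If $w=1$, the ideal generated by $\Sigma_w$ contains $f$ and hence contains $\Sigma$, so $\Sigma_w$ is not approximately solvable over $\C$. By Theorem~\ref{thm:encoding}, the matroid $M_{\Sigma_w}$ is almost multilinear over $\C$ if and only if $w\ne1$ in $G$.
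\end{proof}

\section{A polynomial gap in index coding}\label{sec:index}

We describe an index coding problem $D$ by its set of messages and, for each message $v$, the set $N(v)$ of the other messages that its receiver does not know. In a vector linear code each message is a vector in $\F^c$, and the broadcast is a sum of linear images of the messages in $\F^\ell$. A receiver can subtract the contributions of the messages it knows. This gives the following standard description.

\begin{defn}
A \emph{linear code} for $D$ over $\F$ is a family of $c$-dimensional subspaces $U_v\subseteq\F^\ell$, with $c\ge1$, such that
\[
U_v\cap\sum_{u\in N(v)}U_u=0\qquad\text{for all }v.
\]
Its \emph{rate} is $\ell/c$, and $\lambda_\F(D)$ is the infimum of all rates.
\end{defn}

For a simple matroid $M=(E,r)$ of rank three we define a problem $D_M$. Its messages are the pairs $(e,L)$, where $L$ is a flat of rank two and $e\in E\setminus L$. We set $N(e,L)=\{(e',L'):e'\in L\}$.

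\begin{lemm}\label{lem:matroid_index}
If $M$ is multilinear over $\F$ then $\lambda_\F(D_M)\le3$. If $\lambda_\F(D_M)\le3$ then $M$ is almost multilinear over $\F$.
\end{lemm}
\begin{proof}
An arrangement $\{W_e\}$ with error $0$ gives the code $U_{e,L}=W_e$ in the space $W_E$, and this code has rate $3$.

Conversely, take a code of rate at most $3+\varepsilon$ and put $W_e=\sum_LU_{e,L}$. Let $A\subseteq E$ and let $e$ lie outside the closure of $A$. There is a flat $L$ of rank two that contains $A$ and not $e$. The decoding condition for $(e,L)$ gives $U_{e,L}\cap W_A=0$, and hence
\[
\dim W_{A\cup\{e\}}\ge\dim W_A+c .
\]
Applying this while building up a basis of $A$ gives $\dim W_A\ge r(A)c$. Applying it while extending $A$ to a spanning set gives $\dim W_A\le\ell-(3-r(A))c\le(r(A)+\varepsilon)c$. So $\{W_e\}$ is an arrangement with error $\varepsilon$.
\end{proof}

The \emph{lexicographic product} $D\circ D'$ has the pairs $(v,v')$ as its messages. The set $N(v,v')$ consists of all $(u,u')$ with $u\in N(v)$, together with all $(v,u')$ with $u'\in N(v')$.

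\begin{lemm}\label{lem:product}
Over every field, $\lambda_\F(D\circ D')=\lambda_\F(D)\,\lambda_\F(D')$.
\end{lemm}
\begin{proof}
If $\{U_v\}$ and $\{U'_{v'}\}$ are codes for $D$ and $D'$ then $\{U_v\otimes U'_{v'}\}$ is a code for $D\circ D'$. This proves one inequality.

For the other, let $\{U_{v,v'}\}$ be a code for $D\circ D'$ with parameters $c$ and $\ell$. Put $U_v=\sum_{v'}U_{v,v'}$ and $Y_v=\sum_{u\in N(v)}U_u$. For fixed $v$, the images of the spaces $U_{v,v'}$ in $(U_v+Y_v)/Y_v$ have dimension $c$ and form a code for $D'$. So this quotient has dimension at least $c'=\lceil\lambda_\F(D')c\rceil$. Choose in each $U_v$ a subspace of dimension $c'$ that meets $Y_v$ trivially. These subspaces form a code for $D$. Hence $\ell\ge\lambda_\F(D)c'\ge\lambda_\F(D)\lambda_\F(D')c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Let $M$ be the matroid of Theorem~\ref{thm:main} and let $n_0$ be the number of messages of $D_M$. By Lemma~\ref{lem:matroid_index} we have $\lambda_\F(D_M)\le3$ for every field $\F$ of positive characteristic, while $\lambda_\C(D_M)>3$. Define $\theta>0$ by $n_0^\theta=\lambda_\C(D_M)/3$. The $j$-th lexicographic power $D$ of $D_M$ has $n=n_0^j$ messages. For every field $\mathbb K$ of characteristic zero, Remark~\ref{rem:fields} and Lemma~\ref{lem:product} give
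\[
\lambda_{\mathbb K}(D)\ge\lambda_\C(D_M)^j=n^\theta\,3^j\ge n^\theta\lambda_\F(D).\qedhere
\]
\end{proof}

\begin{rmrk}
For a fixed value of $c$ the usual Lefschetz principle applies. So the least $c$ for which the matroid of Theorem~\ref{thm:main} has an exact arrangement in characteristic $p$ tends to infinity with $p$. We do not know whether $\lambda_{\F_p}(D)$ converges as $p\to\infty$ for every $D$. If it does, Theorem~\ref{thm:index} shows that the limit is a new invariant, different from the linear rate in characteristic zero.
\end{rmrk}

\end{document}
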